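\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\str}{\text{str}}
\newcommand{\tac}{\text{tac}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
  AHPG Without Contraction: A Short Convergence Proof for
  Coupled Hierarchical Multi-Agent Reinforcement Learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{abstract}
  In hierarchical multi-agent reinforcement learning, a strategic
  planner must learn from tactical agents that are still learning
  themselves. Wang, Xu, Zhang, and Ren showed that after $K$ strategic
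  updates their Asynchronous Hierarchical Policy Gradient (AHPG)
  algorithm reaches expected squared gradient norms
  $\mathcal{O}(\log K/\sqrt{K})$ in the strategic layer and
  $\mathcal{O}(1/\sqrt{K})$ in the tactical layer. This paper gives a
  simpler, self-contained proof of both rates. The original argument
  shows that the tactical error contracts during each epoch. We observe
  that no contraction is needed, because the noise accumulated over a
  whole epoch is at most of the order of the assumed warm-start gap. One
  telescoping inequality, applied once to each layer, then supplies
  every estimate on the iterates. The Polyak--\L{}ojasiewicz condition
  enters only through a deterministic distance bound, which we prove in
  a few lines. The argument gives explicit constants and admits all
  step sizes up to $1/L$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
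\section{INTRODUCTION}

Hierarchical multi-agent reinforcement learning divides control between
a slow planner and fast local agents. When both learn at once, the
planner evaluates its gradient at agent policies that are not yet
optimal, so its updates are biased. Two-timescale stochastic
approximation \cite{borkar} and stochastic bi-level optimization
\cite{hong} control such a bias by proving that the fast variable tracks
its moving optimum. Finite-time bounds for a two-timescale hierarchical
policy method, under different hypotheses from those considered here,
appear in \cite{cho}.

Wang, Xu, Zhang, and Ren \cite{chmas} proposed the Coupled Hierarchical
Multi-Agent System (CHMAS) and its training algorithm, AHPG. Their main
result \cite[Theorem~1]{chmas} gives a convergence rate for each layer,
and theirs is the only proof of it that we know. That proof makes three
separate estimates on the iterates. The first is an ascent bound for the
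strategic layer, derived with Young's inequality and a splitting of the
squared norm. The second is the geometric convergence of the tactical
iterates to a noise floor under the Polyak--\L{}ojasiewicz (PL)
condition. The third bounds the average tactical gradient within an
epoch. The last two are invoked as standard facts about stochastic
gradient descent (SGD), and a further step, from optimality gap to
squared distance, is left implicit.

This paper removes the second estimate and obtains the other two from
one calculation. An epoch consists of $c\sqrt{K}$ tactical steps of size
$\beta/\sqrt{K}$, so the squared step sizes add up to
$c\beta^2/\sqrt{K}$. Noise can therefore raise the expected optimality
gap by only $\mathcal{O}(1/\sqrt{K})$ during the epoch. By the warm-start
hypothesis of \cite{chmas}, epoch $k\le K$ begins with a gap of
$\mathcal{O}(1/\sqrt{k})$. It thus ends with a gap of the same order,
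which is all that the contraction argument delivers.

The tools that remain are classical. Telescoping the smoothness
inequality is the usual analysis of nonconvex SGD \cite{ghadimi}, and
our one-step bound is a variant of the biased descent lemma of
Ajalloeian and Stich \cite[Lemma~2]{ajalloeian}. That the PL condition
implies quadratic growth is well known \cite{karimi}; see \cite{rebjock}
for its history. We prove it by Ekeland's penalization \cite{ekeland},
as in the error bound of Ioffe \cite{ioffe},
\cite[Lemma~2.5]{drusvyatskiy}. In finite dimensions this needs only the
existence of a minimizer of a continuous coercive function. These
references give credit; the proof assumes no result from them.

Our contribution is the shorter route through these tools, and it has
three consequences. First, both rates of \cite{chmas} receive a complete
proof with no geometric recursion or contraction factor. Second, the
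restrictions $\alpha\le 1/(8L)$ and $\beta<1/(2L)$ on the step size
constants relax to $\alpha,\beta\le 1/L$. Third, the tactical rate is
seen to hold without the PL condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES}

\subsection{The Two Layers}

In CHMAS, a strategic policy with parameter $\theta^{\str}$ sees the
global state and sends guidance to $N$ agents. Agent $i$ acts on this
guidance and on local observations, using a tactical policy with
parameter $\theta^{\tac}_i$. We write
$\bth^{\tac}=(\theta^{\tac}_1,\ldots,\theta^{\tac}_N)$. Tactical rewards
enter the strategic reward, so the expected discounted return of each
layer depends on the parameters of the other. The analysis sees the
underlying decision processes only through these returns and their
gradient estimates.

\subsection{Notation}

Parameters range over finite-dimensional Euclidean spaces, and
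$\dist(x,S)$ is the distance from $x$ to the set $S$. A function $F$ is
$L$-smooth if its gradient is $L$-Lipschitz. Integrating the gradient
along a segment then gives
\begin{equation}
  \label{eq:smooth}
  F(x+v)\ge F(x)+\langle\nabla F(x),v\rangle-\tfrac{L}{2}\|v\|^2 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}

The theorem of \cite{chmas} concerns the additive approximation of
CHMAS, in which each objective is treated as a function of its own
parameter.

\begin{definition}[Strategic Objective]
  The strategic layer maximizes $J^{\str}(\theta^{\str})$. Its gradient
  evaluated with tactical parameters $\bth^{\tac}$ is denoted by
  $\nabla J^{\str}(\theta^{\str},\bth^{\tac})$. At the tactical best
  response $\bth^{\tac*}$, this equals $\nabla J^{\str}(\theta^{\str})$.
\end{definition}

\begin{definition}[Tactical Objectives]
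  In epoch $k$, agent $i$ maximizes $J^{\tac}_{i,k}(\theta^{\tac}_i)$,
  whose optimal value is $J^{\tac*}_{i,k}$. Its optimality gap and its
  set of best responses are
  \[
    h_{i,k}=J^{\tac*}_{i,k}-J^{\tac}_{i,k},
    \qquad
    \Theta_{i,k}=\{y: h_{i,k}(y)=0\}.
  \]
\end{definition}

The index $k$ is suppressed in \cite{chmas}. We display it because the
tactical objective is random and may change from one epoch to the next.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ASYNCHRONOUS LEARNING ALGORITHM}

AHPG starts from given parameters and runs for epochs $k=1,\ldots,K$.
Epoch $k$ consists of the episodes
$\mathcal{I}_k=\{kN_f,\ldots,(k+1)N_f-1\}$ and has two phases.

\emph{Tactical phase.} With $\theta^{\str}_k$ frozen, each agent takes
$N_f$ stochastic gradient steps on $J^{\tac}_{i,k}$:
\[
  \theta^{\tac}_{i,e+1}
  =\theta^{\tac}_{i,e}+\eta^{\tac}g^{\tac}_{i,e},
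  \qquad e\in\mathcal{I}_k .
\]

\emph{Strategic phase.} The planner forms a gradient estimate
$g^{\str}_k$ using the resulting parameters $\bth^{\tac}_{(k+1)N_f}$ and
takes one step:
\[
  \theta^{\str}_{k+1}=\theta^{\str}_k+\eta^{\str}_k g^{\str}_k .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONVERGENCE ANALYSIS}

We work under Assumptions~1--3 of \cite{chmas}, with the conventions of
that paper written out (see Remark~\ref{rem:conventions}). All constants
are independent of $i$, $k$, and $K$. Denote the gradient errors by
\begin{align*}
  \xi^{\str}_k&=g^{\str}_k-\nabla J^{\str}(\theta^{\str}_k),\\
  \xi^{\tac}_{i,e}&=g^{\tac}_{i,e}
    -\nabla J^{\tac}_{i,k}(\theta^{\tac}_{i,e}),
    \qquad e\in\mathcal{I}_k .
\end{align*}

\begin{assumption}
  \label{assum:reg}
  \begin{enumerate}
    \item \textbf{Smoothness}: All the objectives $J^{\str}$,
      $J^{\tac}_{i,k}$ are $L$-smooth.
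    \item \textbf{Upper bounds}: $J^{\str}\le J^{\str*}<\infty$ and
      $J^{\tac}_{i,k}\le J^{\tac*}_{i,k}<\infty$.
    \item \textbf{Noise}: $\E\|\xi^{\str}_k\|^2\le\sigma_{\str}^2$ and
      $\E\|\xi^{\tac}_{i,e}\|^2\le\sigma_{\tac}^2$. The tactical error
      has mean zero given the current objective and iterate.
    \item \textbf{Strategic bias}: The bias
      $b_k=\E[\xi^{\str}_k\mid\theta^{\str}_k]$ is due to inexact
      tactical parameters. That is, it is the mean, given
      $\theta^{\str}_k$, of
      \[
        \nabla J^{\str}(\theta^{\str}_k,\bth^{\tac}_{(k+1)N_f})
        -\nabla J^{\str}(\theta^{\str}_k,\bth^{\tac*}).
      \]
  \end{enumerate}
\end{assumption}

\begin{assumption}
  \label{assum:tac}
  \begin{enumerate}
    \item \textbf{PL condition}: For some $\mu>0$,
      $\|\nabla h_{i,k}\|^2\ge 2\mu h_{i,k}$ everywhere.
    \item \textbf{Warm start}: For some constant $D$,
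      \[
        \E\,h_{i,k}(\theta^{\tac}_{i,kN_f})\le\delta_k\le D/\sqrt{k}.
      \]
    \item \textbf{Round-robin updates}: The other agents are frozen
      while agent $i$ updates, so its steps in epoch $k$ all act on the
      same function $J^{\tac}_{i,k}$.
  \end{enumerate}
\end{assumption}

\begin{assumption}[Coupling]
  \label{assum:coupling}
  With $\bth^{\tac*}$ the best response (one nearest to $\bth^{\tac}$ if
  there are several),
  \begin{multline*}
    \|\nabla J^{\str}(\theta^{\str},\bth^{\tac})
      -\nabla J^{\str}(\theta^{\str},\bth^{\tac*})\|\\
    \le L_b\|\bth^{\tac}-\bth^{\tac*}\|.
  \end{multline*}
\end{assumption}

\begin{remark}
  \label{rem:conventions}
  Three points above are implicit in \cite{chmas}.
  (i)~The bias $b_k$ is described there in words. We use its formula
  only for the first inequality of \eqref{eq:bias}, which is the
  expectation of the inequality that opens the bias bound in
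  \cite{chmas}.
  (ii)~Mean-zero tactical noise is used there in the appeal to standard
  SGD, and the theorem fails without it. For example, take
  $J^{\tac}(y)=-y^2/2$ and $N_f$ even, start at $y=0$, and let
  $g^{\tac}=1$ in the first half of each epoch and $-1$ in the second.
  The errors are bounded and $\delta_k=0$, yet the average squared
  gradient tends to $(\beta c)^2/12$ under the schedule below.
  (iii)~The best response is written there as a single point. Our
  formulation includes that case.
\end{remark}

\begin{theorem}[AHPG Convergence]
  \label{thm:main}
  Let Assumptions~\ref{assum:reg}--\ref{assum:coupling} hold. Take
  $\eta^{\str}_k=\alpha/\sqrt{k}$, $\eta^{\tac}=\beta/\sqrt{K}$, and
  $N_f=c\sqrt{K}$, where $0<\alpha,\beta\le 1/L$ and $c>0$. Put
  $\Delta=J^{\str*}-J^{\str}(\theta^{\str}_1)$ and
  \[
    C=2D+c\beta^2L\sigma_{\tac}^2,
    \qquad
    B=\frac{2NL_b^2C}{\mu}+\alpha L\sigma_{\str}^2 .
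  \]
  Then
  \begin{equation}
    \label{eq:str_rate}
    \frac1K\sum_{k=1}^K\E\|\nabla J^{\str}(\theta^{\str}_k)\|^2
    \le\frac{2\Delta/\alpha+B(1+\log K)}{\sqrt{K}},
  \end{equation}
  \begin{equation}
    \label{eq:tac_rate}
    \frac{1}{KN_f}\sum_{k=1}^K\sum_{e\in\mathcal{I}_k}\sum_{i=1}^N
    \E\|\nabla J^{\tac}_{i,k}(\theta^{\tac}_{i,e})\|^2
    \le\frac{2NC}{\beta c\sqrt{K}} .
  \end{equation}
  In particular,
  $\min_{k\le K}\E\|\nabla J^{\str}(\theta^{\str}_k)\|^2
  =\mathcal{O}(\log K/\sqrt{K})$, so both conclusions of
  \cite[Theorem~1]{chmas} hold.
\end{theorem}

\begin{proof}
  \textbf{One inequality for both layers.}
  Let $F\le F^*$ be $L$-smooth, possibly random, and let $h=F^*-F$.
  Consider steps $x_{t+1}=x_t+\eta_t(u_t+\xi_t)$ with
  $u_t=\nabla F(x_t)$, deterministic $\eta_t\in(0,1/L]$,
  $\E\|\xi_t\|^2\le\sigma^2$, and $\E\,h(x_1)<\infty$. Put
  $b_t=\E[\xi_t\mid h,x_t]$. By \eqref{eq:smooth}, omitting the index
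  $t$ on the right,
  \begin{align*}
    &2h(x_{t+1})-2h(x_t)
      \le-2\eta\langle u,u+\xi\rangle+L\eta^2\|u+\xi\|^2\\
    &\quad=-\eta\|u\|^2+L\eta^2\|\xi\|^2
      -\eta(1-L\eta)\langle u,u+2\xi\rangle .
  \end{align*}
  Given $(h,x_t)$, the last inner product has mean
  $\|u+b\|^2-\|b\|^2\ge-\|b\|^2$, and $0\le 1-L\eta\le 1$. Taking total
  expectations, which are finite by induction, and summing gives
  \begin{multline}
    \label{eq:budget}
    2\,\E\,h(x_{n+1})+\sum_{t=1}^n\eta_t\E\|u_t\|^2\\
    \le 2\,\E\,h(x_1)
    +\sum_{t=1}^n\bigl(\eta_t\E\|b_t\|^2+L\sigma^2\eta_t^2\bigr).
  \end{multline}
  Both terms on the left are nonnegative, so either may be dropped.

  \textbf{Tactical layer.}
  Apply \eqref{eq:budget} to agent $i$ in epoch $k$. There is no bias,
  the initial expected gap is at most $D/\sqrt{k}$, and the squared step
  sizes sum to $c\beta^2/\sqrt{K}\le c\beta^2/\sqrt{k}$. Hence
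  \begin{multline}
    \label{eq:epoch}
    2\,\E\,h_{i,k}(\theta^{\tac}_{i,(k+1)N_f})\\
    +\frac{\beta}{\sqrt{K}}\sum_{e\in\mathcal{I}_k}
      \E\|\nabla J^{\tac}_{i,k}(\theta^{\tac}_{i,e})\|^2
    \le\frac{C}{\sqrt{k}} .
  \end{multline}
  Summing the second term over $i$ and $k$, with
  $\sum_{k\le K}k^{-1/2}\le 2\sqrt{K}$, proves \eqref{eq:tac_rate}.

  \textbf{Bias bound.}
  Fix $h=h_{i,k}$ and a point $x$. The function
  \[
    \varphi(y)=\sqrt{h(y)}+\tfrac12\sqrt{\mu}\,\|y-x\|
  \]
  is continuous and coercive, so it has a minimizer $z$. If $h(z)>0$,
  the PL condition gives
  $\|\nabla\sqrt{h}\,(z)\|\ge\sqrt{\mu/2}>\frac12\sqrt{\mu}$, and a short
  step against this gradient lowers $\varphi$, which is impossible. Thus
  $h(z)=0$, and $\varphi(z)\le\varphi(x)$ yields
  $\dist(x,\Theta_{i,k})^2\le 4h(x)/\mu$. Jensen's inequality,
  Assumption~\ref{assum:coupling}, and the first term of
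  \eqref{eq:epoch} now give
  \begin{align}
    \E\|b_k\|^2
    &\le L_b^2\sum_{i=1}^N
      \E\dist(\theta^{\tac}_{i,(k+1)N_f},\Theta_{i,k})^2\nonumber\\
    &\le\frac{2NL_b^2C}{\mu\sqrt{k}} .
    \label{eq:bias}
  \end{align}

  \textbf{Strategic layer.}
  Apply \eqref{eq:budget} to $F=J^{\str}$. By \eqref{eq:bias}, the $k$th
  summand on the right is at most $\alpha B/k$. Since
  $\eta^{\str}_k\ge\alpha/\sqrt{K}$,
  \[
    \frac{\alpha}{\sqrt{K}}\sum_{k=1}^K
      \E\|\nabla J^{\str}(\theta^{\str}_k)\|^2
    \le 2\Delta+\alpha B(1+\log K),
  \]
  which is \eqref{eq:str_rate}.
\end{proof}

\begin{remark}
  The two terms of \eqref{eq:epoch} replace the two SGD results invoked
  in \cite{chmas}. Their derivation, and hence that of
  \eqref{eq:tac_rate}, uses neither the PL condition nor
  Assumption~\ref{assum:coupling}. The warm start is a hypothesis at
  every epoch, both here and in \cite{chmas}; neither proof derives it
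  from the dynamics. If $c\sqrt{K}$ is rounded up to an integer $N_f$,
  the theorem applies with $c$ replaced by $N_f/\sqrt{K}\in[c,c+1]$, and
  the rates are unchanged.
\end{remark}

\begin{remark}
  Suppose in addition that $J^{\str*}-J^{\str}\le M$ everywhere, as is
  the case for discounted returns with bounded rewards. Then the
  logarithm can be removed by the familiar device of keeping only the
  later iterates \cite{rakhlin,dutta}. Apply \eqref{eq:budget} to the
  strategic steps with $K/2<k\le K$. There are at least $K/2$ of them,
  and the sum of $1/k$ over them is at most $1$, so
  \[
    \min_{k\le K}\E\|\nabla J^{\str}(\theta^{\str}_k)\|^2
    \le\frac{4M/\alpha+2B}{\sqrt{K}} .
  \]
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}

This paper derived the AHPG convergence theorem of \cite{chmas} from one
telescoping inequality and one elementary distance bound. Under the
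warm-start hypothesis, a tactical phase only has to preserve the order
of its initial optimality gap, and smoothness with small, unbiased steps
ensures this. The same inequality bounds the tactical gradients and,
applied a second time, the strategic gradients.

\end{document}
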